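# Sharp Classification Rates for High-dimensional Logistic Regression with a Penalized Intercept

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_1$-regularized logistic regression for two Gaussian classes with a common covariance and an $s$-sparse Bayes discriminant, given $n$ samples of $p$ covariates. Some software includes the intercept in the penalty, as does the fast-rate analysis of Li, Prasad and Ravikumar. The classifier then depends on the position of the origin, and we ask how far the data can be moved before the fast rate is lost. There is a sharp threshold. When the covariate means are bounded by a constant $m$, the worst-case excess 0-1 risk under the best tuning is of order $\frac{s\log p}{n}$ if $m<1$, of order $\sqrt{\frac sn}$ if $m=1$, and of order $\sqrt{\frac{s\log p}{n}}$ if $m>1$. We determine the rate up to constants throughout the transition, with lower bounds that hold for all values of the regularization parameter at once. The failure needs no special construction: it occurs in every well-conditioned model that has many means above the threshold and a non-negligible Bayes intercept. The model originally used to illustrate the fast rate lies exactly at the threshold, and for $p\ge n$ its rate is $\sqrt{\frac{s}{n\log p}}$.

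## 1 Introduction

We study the classification of a binary response whose covariates are Gaussian within each class, with a shared covariance. When the Bayes discriminant is sparse, the best achievable error is well understood. Li, Prasad and Ravikumar [1] showed that $\ell_1$-regularized logistic regression has excess 0-1 risk $O(s\log p/n)$. Cai and Zhang [2] showed that this rate is minimax, and attained it with a different estimator.

The two results treat the location of the data differently. The estimator of [2] is translation equivariant. The estimator of [1] is not, because it penalizes the intercept like any other coefficient, as LIBLINEAR [3] does. The authors of [1] conclude that this penalty is harmless. Their proof assumes that the class means have bounded Euclidean norm, so that nearly all covariates are nearly centered. In their simulations, however, every covariate has mean one. How far from the origin may the data lie before the penalty on the intercept matters?

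Centering is common practical advice, but we know of no result that says when it is needed or what omitting it costs. One might expect only a small bias, since a single parameter is involved. The actual effect can be much larger. A noise covariate with mean $\mu_j$ is a noisy copy of the constant covariate, and it supplies one unit of intercept at a penalty of $1/|\mu_j|$. Once $|\mu_j|\ge1$, the copy is no more expensive than the original, and averaging many copies removes most of their noise. The estimator can then assemble its intercept from irrelevant covariates, and it overfits in choosing them.

Related failures are known for least squares. Candès and Plan [4] gave a design on which the Lasso prefers a dense representation of a sparse signal. Foygel and Srebro [5], Dalalyan, Hebiri and Lederer [6], and Zhang, Wainwright and Jordan [7] built designs on which its prediction error is roughly $n^{-1/2}$ or worse for every tuning parameter. In the example of [6], many columns share a common direction, which is the mechanism at work here. These results concern designs built for the purpose, and they leave a logarithmic gap to the upper bound. They also do not transfer to the 0-1 risk, which can be small when the parameter error is large.

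In this paper, we find the worst-case excess 0-1 risk as a function of the largest covariate mean, up to constant factors (Theorem 1). We then give upper and lower bounds for each individual model (Theorem 2), and find the exact order of the risk in the simulation model of [1] (Theorem 3).

## 2 Problem Setup

Let $Y$ be uniform on $\{-1,1\}$, and let $X\mid Y\sim\mathcal N(\mu+Y\delta/2,\Sigma)$ in $\mathbb R^p$. The Bayes classifier is the sign of $w^{*T}x+b^*$, where
$$w^*=\Sigma^{-1}\delta,\qquad b^*=-\mu^Tw^*.$$
Its risk is $R^*=\Phi(-\Delta/2)$, where $\Delta^2=\delta^Tw^*$. We write $\mathcal E$ for the excess 0-1 risk of a linear classifier, and $S$ for the support of $w^*$.

Given $n$ i.i.d. samples and $\lambda>0$, we study the minimizers $(\hat w,\hat b)$ of
$$\frac1n\sum_{i=1}^n\ell\big(Y_i(w^TX_i+b)\big)+\lambda\big(\|w\|_1+\gamma|b|\big),\qquad \ell(x)=\log(1+e^{-x}).\tag{1}$$
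Here $\gamma\in(0,1]$. The estimator of [1] has $\gamma=1$, and other values correspond to appending a constant covariate equal to $1/\gamma$. Put
$$\nu=\gamma\mu,\qquad\beta=\nu^Tw^*=-\gamma b^*,\qquad\Lambda=\log(np).$$

### 2.1 Assumptions

Fix $K\ge2$ and $\kappa\in(0,1)$. The class $\mathcal P(s,m)$ consists of the models in which $\Delta$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$, $|S|\le s$, and $\|\nu\|_\infty\le m$. Throughout we assume
$$(1+m)^2s\,\Lambda^9\le n^{1-\kappa}.\tag{2}$$
We have not optimized this growth condition.

Positive constants $c,C$ depend only on $K$ and $\kappa$ unless stated otherwise, and $n$ is large. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly over the parameters allowed. In $\mathcal P(s,m)$ we have $\|w^*\|_2\asymp\|\delta\|_2\asymp1$ and $|\beta|\le Cm\sqrt s$.

### 2.2 Centered Coordinates

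Let $a=b+\mu^Tw$, $\theta=(w,a)$ and $V_i=(X_i-\mu,1)$. We identify $w$ with $(w,0)$, so the Bayes parameter is $\theta^*=(w^*,0)$. The objective (1) becomes $F=L+\lambda P$, where
$$L(\theta)=\frac1n\sum_i\ell(Y_i\theta^TV_i),\qquad P(\theta)=\|w\|_1+|\nu^Tw-\gamma a|.$$
The location of the data now enters only through the penalty. We write $T_i=\theta^{*T}V_i$ and $\|\theta\|_n^2=\frac1n\sum_i(\theta^TV_i)^2$, and use $x_+,x_-\ge0$ for positive and negative parts.

## 3 Linear Discriminants under the Gaussian Model

We first relate the excess risk to the parameter error. Part (a) below is Theorem 1 of [1] in centered coordinates. Part (b) is its converse, which can hold only up to scale.

**Lemma 1.** *(a) If $\|\theta-\theta^*\|_2\le c$, then $\mathcal E(\theta)\le C\|\theta-\theta^*\|_2^2$.*

*(b) If $\mathcal E(\theta)\le r^2\le c$, then $\theta=\rho(\theta^*+H)$ with $\rho>0$ and $\|H\|_2\le Cr$.*

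*Proof.* If $w=0$ the risk is $1/2$. Otherwise put $\rho=\sqrt{w^T\Sigma w}/\Delta$, $x=\delta^Tw/(2\rho\Delta)$ and $y=a/(\rho\Delta)$. The risk is $f(x,y)=\frac12\Phi(-x-y)+\frac12\Phi(-x+y)$. Since $\|\Sigma^{1/2}(w/\rho-w^*)\|_2^2=4\Delta(\Delta/2-x)$,
$$\|\theta/\rho-\theta^*\|_2^2\asymp(\Delta/2-x)+y^2.$$
The function $f$ is even in $y$ and has bounded first and second derivatives. Also $|\rho-1|\le C\|\theta-\theta^*\|_2$. This gives (a).

For (b), we must have $x>0$, since otherwise $f\ge1/2$. Now $f$ decreases in $x$, and $\partial_yf=(2\pi)^{-1/2}e^{-(x^2+y^2)/2}\sinh(xy)$. Hence
$$f(x,y)\ge\max\{f(x,0),f(\Delta/2,y)\}\ge R^*+c\max\{\Delta/2-x,\ \min(y^2,1)\}.\qquad\square$$

The next lemma collects standard facts. Part (b) is restricted strong convexity, proved by the truncation method of [8]. The probabilistic inequalities we use by name can be found in [9].

**Lemma 2.** *Let $\Gamma(H)=L(\theta^*+H)-L(\theta^*)-\nabla L(\theta^*)^TH$. W.h.p.:*

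*(a) $\|H\|_n\le C(\|H\|_2+\sqrt{\Lambda/n}\,\|H\|_1)$ for all $H$;*

*(b) $\Gamma(H)\ge c\|H\|_2^2-C(\Lambda/n)\|H\|_1^2$ whenever $\|H\|_2\le1$;*

*(c) at least $cn$ indices satisfy $Y_iT_i\le-1$.*

*Proof.* (a) Let $N=\lceil n/\Lambda\rceil$. Any fixed set of at most $N$ columns of the Gaussian noise matrix has operator norm at most $\sqrt K(\sqrt n+\sqrt N+x)$, with probability at least $1-e^{-x^2/2}$. A union bound with $x=C\sqrt n$ gives $\|H\|_n\le C\|H\|_2$ for all $N$-sparse $H$. Split a general $H$ into blocks of $N$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|H\|_2+\|H\|_1/\sqrt N$.

(b) For unit $v$ we have $\mathbb E(v^TV_i)^2\ge c$ and $\mathbb E(v^TV_i)^4\le C$. Let $f(x)=\min\{|x|,(2M-|x|)_+\}^2$. For a large constant $M$, the average
$$U(v)=\frac1n\sum_if(v^TV_i)\mathbf 1\{|T_i|\le M\}$$
has mean at least some $c_1>0$. Taylor's theorem gives $\Gamma(xv)\ge\frac12\ell''(3M)x^2U(v)$ for $0\le x\le1$.

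By symmetrization and contraction, the expected supremum of $|U-\mathbb EU|$ over unit $v$ with $\|v\|_1\le c_2\sqrt{n/\Lambda}$ is at most $CMc_2$. For small $c_2$, the bounded differences inequality gives $U\ge c_1/2$ on this set w.h.p. In all other directions the claimed bound is nonpositive for large $C$, and convexity suffices.

(c) The variables $Y_iT_i$ are i.i.d. $\mathcal N(\Delta^2/2,\Delta^2)$. $\square$

Along the ray through $\theta^*$, the gradient of the loss is conditionally Gaussian up to a multiple of $\delta$. Let $\mathcal G$ be the $\sigma$-field generated by $(Y_i,T_i)_{i\le n}$, and let $Z$ be an independent standard normal variable.

**Lemma 3.** *For $\rho\ge0$ we can write*
$$-\nabla_wL(\rho\theta^*)=g(\rho)+\zeta(\rho)\delta,$$
*where $\zeta(\rho)$ is a scalar and $g(\rho)\mid\mathcal G\sim\mathcal N(0,\sigma(\rho)^2\Sigma)$. W.h.p., $c/n\le\sigma(\rho)^2\le1/n$ and $|\zeta(\rho)|\le C$ for all $\rho$. Moreover, for $\lambda_0=C_0\sqrt{\Lambda/n}$ with a large constant $C_0$, w.h.p.*
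$$\|g(1)\|_\infty+\|\nabla L(\theta^*)+g(1)\|_2\le\lambda_0/2.$$

*Proof.* Write $X_i-\mu=\delta T_i/\Delta^2+W_i$. Then $W_i\sim\mathcal N(0,\Sigma-\delta\delta^T/\Delta^2)$ is independent of $\mathcal G$. With $v_i=-Y_i\ell'(\rho Y_iT_i)$, set
$$\sigma^2=\frac1{n^2}\sum_iv_i^2,\qquad g=\frac1n\sum_iv_iW_i+\frac{\sigma Z}{\Delta}\delta,\qquad\zeta=\frac1{n\Delta^2}\sum_iv_iT_i-\frac{\sigma Z}\Delta.$$
This gives the decomposition. We have $|v_i|\le1$, and $|v_i|\ge1/2$ when $Y_iT_i\le0$. The bounds on $\sigma$ and $\zeta$ follow from Lemma 2(c) and the law of large numbers.

At $\rho=1$ the logistic model is correct, so $\mathbb E[v_i\mid X_i]=0$. Thus $\zeta(1)$ and $\partial_aL(\theta^*)$ have second moments at most $C/n$. Chebyshev's inequality and a Gaussian union bound finish the proof. $\square$

We work conditionally on $\mathcal G$ whenever we use the law of $g$. Its coordinates have variances $\sigma_j^2\asymp1/n$. Let $\chi(y)=\mathbb E(Z-y)_+^2$. The standard Mills ratio bounds give
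$$\mathbb E(Z-y)_+^k\asymp\frac{\Phi(-y)}{(1+y)^k}\qquad(y\ge0,\ k=1,2).\tag{3}$$

For a set $J$ and a vector $\tau$, define $\Psi_J(\tau)^2=\sum_{j\in J}\sigma_j^2\chi(\tau_j/\sigma_j)$, the mean of $\|(g_J-\tau_J)_+\|_2^2$. Gaussian concentration gives
$$\mathbb P\Big(\big|\|(g_J-\tau_J)_+\|_2-\Psi_J(\tau)\big|>Cx/\sqrt n\ \Big|\ \mathcal G\Big)\le2e^{-x^2}\qquad(x\ge1).\tag{4}$$
The same holds after changing the signs of any fixed coordinates of $g$.

Finally, lowering all thresholds slightly changes $\Psi_J$ by little:
$$\Psi_J\Big(\tau-\frac{1_p}{x\sqrt n}\Big)^2\le C\Psi_J(\tau)^2+\frac{C|J|e^{-x^2}}n\qquad(x\ge1).\tag{5}$$
Indeed, $|\chi'(y)|/\chi(y)\le C(1+y_+)$, by (3) for $y\ge0$ and by Cauchy–Schwarz for $y<0$. Let $0\le u\le C'/x$. If $y\le2x+C'$, integration gives $\chi(y-u)\le C\chi(y)$. Otherwise $\chi(y-u)\le\chi(2x)\le Ce^{-x^2}$. Summing over $J$ gives (5).

## 4 Logistic Regression Classifier

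### 4.1 Analysis: Upper Bounds

We compare (1) with a denoising problem that describes how noise covariates replace the intercept. Let $g=g(1)$, and let $q$ minimize
$$\tfrac12\|q-g_{S^c}\|_2^2+\lambda\|q\|_1+\lambda|\beta+\nu^Tq|$$
over vectors supported on $S^c$. The optimality conditions give $t\in[-1,1]$ with $t(\beta+\nu^Tq)=|\beta+\nu^Tq|$ and
$$q_j=\operatorname{sign}(g_j-\lambda t\nu_j)\,\big(|g_j-\lambda t\nu_j|-\lambda\big)_+\qquad(j\notin S).\tag{6}$$
If $\lambda\ge\lambda_0$, then $\|g\|_\infty\le\lambda/2$, and comparison with $q=0$ gives
$$\|q\|_2^2+\lambda\|q\|_1\le2\lambda|\beta|.\tag{7}$$

**Lemma 4.** *Let $M=(1+m)\sqrt s$. W.h.p., for $\lambda_0\le\lambda\le c/M$, every minimizer of (1) satisfies*
$$\mathcal E\le C\big(\|q\|_2^2+\lambda^2M^2\big).$$

*Proof.* Let $H=(h,\alpha)=(\hat\theta-\theta^*)/\max(1,\|\hat\theta-\theta^*\|_2)$. By convexity, $F(\theta^*+H)\le F(\theta^*)$. We also have $\|\nabla L(\theta^*)\|_\infty\le\lambda/2$, $P(\theta^*)\le CM$ and $P(\theta^*+H)\ge\|H\|_1-CM$. Therefore
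$$\Gamma(H)+\tfrac\lambda2\|H\|_1\le C\lambda M.$$
So $\|H\|_1\le CM$, and Lemma 2(b) gives $\|H\|_2^2\le C\lambda M$. This is small, so $H=\hat\theta-\theta^*$ and Lemma 1(a) applies.

On $S^c$, put $z=g-q-\lambda t\nu$. By (6), $\|z\|_\infty\le\lambda$ and $z^Tq=\lambda\|q\|_1$. Let $P_0=\lambda\|w^*\|_1+\lambda t\beta$. Using $\lambda\|h_{S^c}\|_1\ge z^Th_{S^c}$ and $|x|\ge tx$, we get
$$\lambda P(\hat\theta)\ge P_0+(g-q)^Th_{S^c}-C\lambda M\|H\|_2,\qquad\lambda P(\theta^*+q)=P_0+(g-q)^Tq.$$
Lemmas 2 and 3, together with $\ell''\le1/4$ and $\|q\|_1\le CM$, give
$$L(\hat\theta)-L(\theta^*)\ge-g^Th_{S^c}+c\|H\|_2^2-C\lambda M\|H\|_2-C\lambda^2M^2,$$
$$L(\theta^*+q)-L(\theta^*)\le-g^Tq+C\|q\|_2^2+C\lambda^2M^2.$$
Substitute these into $F(\hat\theta)\le F(\theta^*+q)$. The terms in $g$ cancel, leaving
$$c\|H\|_2^2\le(\|q\|_2+C\lambda M)\|H\|_2+C\|q\|_2^2+C\lambda^2M^2.$$
Solving for $\|H\|_2$ proves the lemma. $\square$

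Inequality (7) alone gives the usual slow rate. Near the threshold we can do better, because the nonzero entries of $q$ are typically much smaller than $\lambda$. Define
$$\phi=\min\left\{\frac pn,\ \sqrt{\frac{s}{n\log(e+p/\sqrt{ns})}}\right\}.\tag{8}$$

**Lemma 5.** *Fix $\lambda\in[\lambda_0,1/\Lambda]$ and let $m\le2$. W.h.p.,*
$$\|q\|_2^2\le C\left(\frac{\sqrt{s/n}}{1+(1-m)_+\lambda\sqrt n}+(m-1)_+\lambda\sqrt s+\lambda^2\right).$$
*If $\nu=1_p$, then w.h.p. $\|q\|_2^2\le C(\phi+\lambda^2)$.*

*Proof.* By (7), $\|q\|_1\le B:=C\sqrt s$. We treat the event $t\ge0$; the event $t\le0$ is symmetric. Let $G_j=-\operatorname{sign}(\nu_j)g_j$, with $\operatorname{sign}(0)=1$. For $j\notin S$ and $x\in[0,1]$, put
$$Q_j(x)=\big(G_j-\lambda(1-x|\nu_j|)_+\big)_+,$$
which is nondecreasing in $x$. Since $\|g\|_\infty\le\lambda$, (6) gives
$$Q_j(t)\le|q_j|\le Q_j(t)+\lambda(m-1)_+.$$
The lower bound shows that $\|Q(t)\|_1\le B$. Multiplying the upper bound by $|q_j|$ and summing gives
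$$\|q\|_2^2\le\|Q(t)\|_2^2+2\lambda(m-1)_+B.$$

Let $N(x)$ be the conditional mean of $\|Q(x)\|_1$. The Gaussian Poincaré inequality and (3) give
$$\operatorname{Var}\|Q(x)\|_1\le\frac Kn\sum_j\mathbb P(Q_j(x)>0)\le C\lambda N(x).$$
Let $x_0$ be the least $x$ with $N(x)\ge2B$, or $x_0=1$ if there is none. In the first case, Chebyshev's inequality gives $\|Q(x_0)\|_1>B$ with probability $1-O(\lambda)$, which forces $t<x_0$. We may therefore assume that $t\le x_0$ and $x_0>0$. By continuity, $N(x_0)\le2B$.

Let $\tau_0=\min_{j\notin S}\lambda(1-x_0|\nu_j|)_+$. By (3) and (4), w.h.p.
$$\|Q(t)\|_2^2\le\|Q(x_0)\|_2^2\le2\,\mathbb E\|Q(x_0)\|_2^2+C\lambda^2\le\frac{CB}{\sqrt n\,(1+\tau_0\sqrt n)}+C\lambda^2.$$
Since $\tau_0\ge\lambda(1-m)_+$, the first claim follows.

If $\nu=1_p$, we may take $m=1$, and all thresholds equal $\tau_0$. Then $2B\ge N(x_0)\ge c|S^c|n^{-1/2}e^{-Cn\tau_0^2}$, so $1+n\tau_0^2\ge c\log(e+p/\sqrt{ns})$. Also $\mathbb E\|Q(x_0)\|_2^2\le Cp/n$. This gives the second claim. $\square$

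### 4.2 Analysis: Lower Bounds

We now describe every minimizer that classifies well, whatever the value of $\lambda$. As in [5], we start from the optimality conditions and the fact that at most $n$ coordinates are active. The main step uses (5) to show that small error forces a small active set, for arbitrary thresholds and correlated noise. Let
$$J_0=\{j\notin S:\nu_j\ne0\},\qquad k=|J_0|.$$

**Lemma 6.** *Fix $r$ with $\Lambda/n\le r^2\le\Lambda^{-4}$, and a unit vector $d$ supported on $S$. W.h.p. the following holds for all $\lambda>0$ and all minimizers with $\mathcal E\le r^2$. There are a subgradient $z$ of $\|\cdot\|_1$ at $\hat w$, a subgradient $t$ of $|\cdot|$ at $-\gamma\hat b$, and a scalar $\zeta$ with these properties.*

*(a) Each of the two vectors $\tau^\pm=\lambda(1_p\pm t\nu)\mp\zeta\delta$ satisfies $\|(\tau^\pm)_-\|_2\le Cr$, and*
$$\max_{j\in J}\tau_j^\pm\ge c\sqrt{\frac1n\log\frac{|J|}{nr^2}}\ge\frac c{\sqrt n}\qquad\text{for every }J\text{ with }|J|\ge C_1nr^2.$$

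*(b) $\|\hat w_{J_0}\|_0\le Cnr^2\log(e+k/(nr^2))$.*

*(c) $|d^T(\lambda z+\lambda t\nu-\zeta\delta)|\le Cr$.*

*Proof.* **Step 1: crude bounds.** The optimality conditions for (1) put the active columns of the data matrix, multiplied by their signs, on a common affine hyperplane of $\mathbb R^n$. The matrix has a density, so almost surely no $n+1$ signed columns lie on one (compare [10]). Thus $\|\hat w\|_0\le n$.

Write $\hat\theta=\rho(\theta^*+H)$ as in Lemma 1(b), and put $\omega=\|H\|_n+r$. Since $\|H\|_0\le n+s+1$, Lemma 2(a) gives $\omega\le Cr\sqrt\Lambda=o(1)$. By $\ell(x)\ge x_-$ and Lemma 2(c),
$$\log2=F(0)\ge L(\hat\theta)\ge\rho(c-\omega),$$
so $\rho\le C$. Moreover $c\lambda\rho\le\lambda P(\hat\theta)\le L(0)-L(\hat\theta)\le\|\hat\theta\|_n\le C\rho$, so $\lambda\le C$.

**Step 2: uniform concentration.** Take a grid of mesh $1/n$ for $\rho\in[0,C]$. Take also a $1/n$-net of the ball of radius $np$ in $\operatorname{span}\{1_p,\nu,\delta\}$. Both have size at most $(np)^C$. Apply (4) with $x=C\sqrt\Lambda$ and a union bound, and note that both terms in (4) are 1-Lipschitz in $\tau$. W.h.p.,
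$$\big|\|(\pm g_J-\tau_J)_+\|_2-\Psi_J(\tau)\big|\le Cr\tag{9}$$
at all grid points, for both signs, all $\tau$ in the ball, and $J\in\{[p],J_0\}$. Likewise $|d^Tg|\le Cr$ at all grid points. By Step 1 and Lemma 3, every threshold vector used below lies in the ball.

**Step 3: optimality conditions.** Let $\rho'$ be the grid point nearest to $\rho$. Put $g=g(\rho')$, $\zeta=\zeta(\rho')$ and $e=\nabla_wL(\rho'\theta^*)-\nabla_wL(\hat\theta)$. Optimality gives $g+\zeta\delta+e=\lambda(z+t\nu)$, that is,
$$\pm g_j-\tau^\pm_j=\mp e_j-\lambda(1\mp z_j).\tag{10}$$
For any set $D$, the bound $\ell''\le1/4$ gives $\|e_D\|_2^2\le\frac14\|e_D\|_n\|\hat\theta-\rho'\theta^*\|_n$. By Lemma 2(a),
$$\|e_D\|_2\le C\omega\big(1+\sqrt{|D|\Lambda/n}\big).\tag{11}$$

**Step 4: counting active coordinates.** Fix a sign and $J\in\{[p],J_0\}$. Let
$$D=\{j\in J:\ \pm g_j>\tau_j^\pm\ \text{ or }\ \pm\hat w_j>0\}.$$
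By (10), $|\pm g_j-\tau_j^\pm|\le|e_j|$ on $D$. Hence (9) gives
$$\Psi_J(\tau^\pm)\le\|e_D\|_2+Cr.\tag{12}$$
Put $x^2=\log(e+|J|/(nr^2))\le2\Lambda$ and $u=1/(x\sqrt n)$. On $D$ we have $\pm g_j-\tau_j^\pm+u\ge u-|e_j|$. Applying (9), then (5) and (12), and then (11),
$$u\sqrt{|D|}\le\Psi_J(\tau^\pm-u1_p)+Cr+\|e_D\|_2\le C(\|e_D\|_2+r)\le C\omega+C\omega\sqrt{|D|\Lambda/n}.$$
The last term can be absorbed on the left, because $\omega x\sqrt\Lambda\le Cr\Lambda^{3/2}=o(1)$. Therefore
$$|D|\le Cn\omega^2x^2.\tag{13}$$

First take $J=[p]$. The crude bound on $\omega$ gives $|D|\le Cnr^2\Lambda^2\le n/\Lambda$ for both signs. So $\|H\|_0\le Cn/\Lambda$, and Lemma 2(a) now gives $\omega\le Cr$. With this improvement, (13) for $J=J_0$ proves (b), and (11) for $D=S$ proves (c).

Finally, (11) and (12) give $\Psi_{[p]}(\tau^\pm)\le Cr$. Since $\chi(y)\ge y_-^2$, the first part of (a) follows. Since $\chi(y)\ge c\exp(-y_+^2)$, every set $J$ satisfies
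$$|J|\exp\big(-Cn(\max\nolimits_J\tau_j^\pm)_+^2\big)\le Cnr^2.$$
This gives the second part when $C_1$ is large. $\square$

The next lemma shows that replacing the intercept entirely is costly.

**Lemma 7.** *In the setting of Lemma 6, suppose that $|\beta|\ge C_2(1+m\sqrt s)r$ and $t\ne\operatorname{sign}\beta$. Then, with $B=|\beta|/m$,*
$$r^2\ge c\max\left\{\frac{B^2}k,\ \frac B{\sqrt{n\log(e+k/(B\sqrt n))}}\right\}.$$

*Proof.* Write $H=(h,\alpha)$. The number $-\gamma\hat b=\rho(\beta+\nu^Th-\gamma\alpha)$ is zero or has sign opposite to $\beta$. Hence $|\nu^Th-\gamma\alpha|\ge|\beta|$. For large $C_2$, the coordinates in $S$ and the term $\gamma\alpha$ contribute at most $|\beta|/2$. So
$$B/2\le\|h_{J_0}\|_1\le Cr\,\|\hat w_{J_0}\|_0^{1/2}.\tag{14}$$
This gives the first bound. With Lemma 6(b), it also gives $B^2\le Cnr^4\log(e+k/(nr^2))$. Put $x^2=\log(e+k/(B\sqrt n))$ and write $r^2=yB/(x\sqrt n)$. If $y\le1$, then
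$$1\le Cy^2x^{-2}\big(x^2+\log(x/y)\big)\le Cy^2\big(2+\log(1/y)\big),$$
so $y\ge c$. $\square$

### 4.3 Classification Rates

Combining the two analyses gives our main result. Define
$$\psi=\begin{cases}\min\left\{\dfrac{s\log p}{n(1-m)^2},\ \left(\dfrac s{n(1-m)}\right)^{2/3},\ \sqrt{\dfrac sn}\right\},&0\le m<1,\\[3ex]\sqrt{\dfrac sn}+(m-1)\sqrt{\dfrac{s\log p}n},&m\ge1.\end{cases}$$
Here $m$ may vary with $n$.

**Theorem 1.** *There are constants $s_0$ and $A$ such that the following holds under (2), for $p\ge n$ and $s\ge s_0$.*

*(i) Let $\lambda=A\sqrt{\psi/s}$ if $m<1$, and $\lambda=A\sqrt{\log p/n}$ if $m\ge1$. For every model in $\mathcal P(s,m)$, w.h.p. every minimizer of (1) has $\mathcal E\le C\psi$.*

*(ii) There is a model in $\mathcal P(s,m)$ with $\Sigma=I_p$ for which, w.h.p., every minimizer of (1) for every $\lambda>0$ has $\mathcal E\ge c\psi$.*

Part (ii) covers cross-validation, and even a choice of $\lambda$ made with knowledge of the true model.

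*Proof.* We have $\Lambda\le2\log p$, and (2) gives $s\log p/n\le\psi\le\Lambda^{-4}n^{-\kappa/2}$.

(i) For large $A$, the stated $\lambda$ lies in the ranges required by Lemmas 4 and 5, and $(1+m)^2s\lambda^2\le C\psi$. It remains to show that $\|q\|_2^2\le C\psi$.

For $m>2$ this follows from (7), and for $1\le m\le2$ from Lemma 5. Let $m<1$. If $\psi$ equals the first term in its definition, then $(1-m)\lambda\ge\lambda_0$, and $q=0$ by (6). If it equals the second, Lemma 5 suffices because
$$\frac{\sqrt{s/n}}{(1-m)\lambda\sqrt n}=\frac s{An(1-m)\sqrt\psi}=\frac\psi A.$$
If it equals the third, Lemma 5 applies directly.

(ii) The classes increase with $m$. Also $\psi(m)\le4\psi(0)$ for $m<1/2$, and $\psi(m)\le2\psi(1)$ for $1\le m\le1+1/\sqrt{\log p}$. So the three cases below suffice.

Let $\Sigma=I_p$ and $S=\{1,\dots,s\}$. Let $w^*=\delta$ have norm 2 and be proportional to $(2,\dots,2,1,\dots,1)$ on $S$, with $\lfloor s/2\rfloor$ twos. Then $w_j^*\ge1/\sqrt s$ on $S$. Let $\nu_j=m$ on $S$ and on $k$ further coordinates, with $k$ chosen below, and let $\nu_j=0$ elsewhere.

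Put $r^2=\varepsilon\psi$ for a small constant $\varepsilon$. Set $s_0=2/\varepsilon$, so that $r^2\ge\Lambda/n$. Suppose that some minimizer has $\mathcal E\le r^2$, and apply Lemma 6. We show that $r^2\ge c\psi$ with $c$ independent of $\varepsilon$, which is a contradiction for small $\varepsilon$. Note that $\tau_j^-=\lambda(1-t\nu_j)$ off $S$. When $m\ge1/2$, the condition on $\beta$ in Lemma 7 holds, with $B=\|w^*\|_1\asymp\sqrt s$.

We first bound $\lambda$ from above. Take $d$ to be the normalized projection of $1_S$ onto $\delta^\perp$. Direct calculation gives $d^T1_S\ge c\sqrt s$. If $j\in S$ and $z_j\ne1$, then $|H_j|\ge1/\sqrt s$. Hence $\|z_S-1_S\|_2\le Cr\sqrt s$, and Lemma 6(c) gives
$$s\lambda^2\le Cr^2\qquad\text{whenever }tm\ge0.\tag{15}$$
In the other direction, $nr^2\le p^{1-\kappa/2}$, so Lemma 6(a) gives
$$\lambda\ge c\sqrt{\log p/n}\qquad\text{whenever }\nu_j=0\text{ for at least }p/2\text{ indices }j\notin S.\tag{16}$$

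*Case $m=0$.* Inequalities (15) and (16) give $r^2\ge c\psi$.

*Case $1/2\le m\le1$.* Let
$$x=\min\big\{\sqrt{\log p},\ \sqrt{s/n}\,/\psi\big\}\ge1,\qquad k=\big\lceil\sqrt{ns}\,e^{\kappa x^2/4}\big\rceil\le p^{1-\kappa/4}+1.$$
If $t\ne1$, Lemma 7 gives $r^2\ge c\sqrt{s/n}/x\ge c\psi$.

If $t=1$, apply Lemma 6(a) to $J_0$. Since $k/(nr^2)\ge e^{\kappa x^2/4}/\varepsilon$, we get $\lambda(1-m)\ge cx/\sqrt n$. This is impossible for $m=1$. For $m<1$, (15) gives
$$r^2\ge\frac{c\,sx^2}{n(1-m)^2}\ge c\psi.$$
The last step uses the first term in the definition of $\psi$ when $x=\sqrt{\log p}$, and the second term otherwise.

*Case $m>1+1/\sqrt{\log p}$.* Let $k=\lceil s/\psi\rceil\le2\sqrt{ns}$. If $t\ne1$, Lemma 7 gives $r^2\ge cs/k\ge c\psi$. If $t=1$, then $\tau_j^-=-\lambda(m-1)$ on $J_0$. The first part of Lemma 6(a) and (16) give
$$r^2\ge ck\lambda^2(m-1)^2\ge\frac c\psi\cdot\frac{(m-1)^2s\log p}n\ge c\psi.\qquad\square$$

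The next theorem applies to each individual model, with any covariance and signal in the class.

**Theorem 2.** *Fix $m$ and $\eta\in(0,1)$, and let the constants depend on them. For a model in $\mathcal P(s,m)$, let $k_\pm=\#\{j:|\nu_j|\ge1\pm\eta\}$. Under (2), w.h.p.:*

*(i) for $\lambda=\lambda_0/\eta$, every minimizer satisfies*
$$\mathcal E\le C\Lambda\min\left\{\frac{k_-}n,\ \frac{\gamma|b^*|}{\sqrt{n\Lambda}}\right\}+\frac{Cs\Lambda}n;$$

*(ii) for every $\lambda>0$, every minimizer satisfies*
$$\mathcal E\ge c\min\left\{\frac{k_+}n,\ \frac{\gamma|b^*|}{\sqrt{n\Lambda}}\right\}-\frac{s\Lambda}n.$$

*Proof.* (i) By (6), $q_j=0$ when $|\nu_j|<1-\eta$, and $|q_j|\le m\lambda$ always. With (7), this gives $\|q\|_2^2\le\min\{k_-m^2\lambda^2,\,2\lambda|\beta|\}$. Apply Lemma 4.

(ii) Let $r^2$ be $\varepsilon$ times the minimum in the statement. We may assume that $r^2\ge s\Lambda/n$, and (2) gives $r^2\le\Lambda^{-4}$. It follows that $k_+\ge nr^2/\varepsilon\ge s\Lambda$ and $|\beta|\ge r^2\sqrt{n\Lambda}\ge\Lambda\sqrt s\,r$.

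Suppose that a minimizer has $\mathcal E\le r^2$. If $t\ne\operatorname{sign}\beta$, Lemma 7 applies with $B\sqrt n\ge1$ and gives $r^2\ge c|\beta|/\sqrt{n\Lambda}$. This is false for small $\varepsilon$, so $|t|=1$.

For one of the two signs, at least $k_+/2$ indices then have $1\pm t\nu_j\le-\eta$. Among them, a set $J$ of at least $k_+/4$ indices also has $|\delta_j|\le2\|\delta\|_2/\sqrt{k_+}$. Lemma 6(c) with $d=w^*/\|w^*\|_2$ gives $|\zeta|\le C(\lambda\sqrt s+r)$. So on $J$,
$$\tau_j^\pm\le-\lambda\eta+C\lambda\sqrt{s/k_+}+Cr/\sqrt{k_+}\le C\sqrt{\varepsilon/n}.$$
Since $|J|\ge nr^2/(4\varepsilon)$, this contradicts Lemma 6(a) for small $\varepsilon$. $\square$

When $k_-\asymp k_+$, the leading terms differ by a factor of order $\Lambda$. Up to logarithms, each covariate above the threshold costs $1/n$, until the total reaches $\gamma|b^*|/\sqrt n$.

## 5 Other Classifiers and Lower Bounds

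**Bounded means [1].** If $\|\mu\|_2$ is bounded, then $k_-=O(1)$ for $\eta=1/2$, and Theorem 2(i) recovers the fast rate of [1] under (2). Theorem 1 shows that $\|\mu\|_2$ may be of order $\sqrt p$, provided that $\|\mu\|_\infty$ stays below one by a fixed margin.

**AdaLDA [2].** This classifier attains $s\log p/n$ for every $\mu$, so the slow rates above belong to the estimator (1) and not to the problem. They are easy to avoid. By Theorem 1, any $\gamma\le\min\{1,1/(2\|\mu\|_\infty)\}$ restores the fast rate. So does an unpenalized intercept, since Section 4.1 never uses $\gamma>0$. Rescaling is also the remedy proposed for latent factors in [11], and other effects of normalization on shrinkage are studied in [12].

**Slow rates for the Lasso [5, 6, 7].** For a signal of bounded $\ell_1$ norm, the lower bound of [5] has order $1/(\sqrt n\log^2n)$, and those of [6, 7] have order $1/\sqrt n$. The corresponding upper bound is $\sqrt{\log p/n}$. The result of [7] covers more penalties than ours. For (1), Theorem 1 leaves no logarithmic gap, and it holds for the 0-1 risk with identity covariance.

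**Sharp bounds for least squares [13, 14, 15].** These works give finer lower bounds for the Lasso, and [16] shows its suboptimality on diagonal designs. Our inequalities (15) and (16) are classification analogues of what Bellec [13] calls the large signal bias and the noise barrier.

## 6 The Simulation Model

We close by analyzing the model used for the experiments of [1]:
$$\gamma=1,\qquad\Sigma=I_p,\qquad\mu=1_p,\qquad\delta=\tfrac2{\sqrt s}1_S,\qquad|S|=s.$$
Here $b^*=-2\sqrt s$ and $m=1$. Since $\|\mu\|_2=\sqrt p$, the model is outside the assumptions of [1], so the result below does not contradict their theorem.

**Theorem 3.** *In this model, assume (2) and $p\ge s\log^2n$, and let $\phi$ be as in (8). W.h.p., every minimizer for every $\lambda>0$ has $\mathcal E\ge c\phi$, and every minimizer for $\lambda=\lambda_0$ has $\mathcal E\le C\phi$. If $p\ge n$, then w.h.p. the minimizers for $\lambda=\lambda_0$ satisfy*
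$$\mathcal E\asymp\sqrt{\frac s{n\log p}},\qquad\hat b=0,\qquad\|\hat w_{S^c}\|_0\asymp\sqrt{ns\log p}.$$

*Proof.* The assumptions give $s\Lambda/n=o(\phi)$ and $\phi=o(\Lambda^{-4})$. The upper bound follows from Lemmas 4 and 5.

For the lower bound, suppose that a minimizer has $\mathcal E\le r^2=\varepsilon\phi$. Here $J_0=S^c$ and $B=2\sqrt s$. If $t\ne1$, Lemma 7 gives $r^2\ge c\phi$, which is false for small $\varepsilon$. If $t=1$, then $\tau^-=0$ on $S^c$. Since $|S^c|\ge p/2\ge nr^2/(2\varepsilon)$, this contradicts Lemma 6(a).

Now let $p\ge n$, so that $\log(e+p/\sqrt{ns})\asymp\log p$. Apply Lemma 6 with $r^2=C\phi$. Since $nr^2=o(p)$, part (a) on $S^c$ gives $\lambda(1\pm t)>0$. Thus $|t|<1$, which forces $\hat b=0$. Finally, (14) and part (b) give
$$cs/\phi\le\|\hat w_{S^c}\|_0\le Cn\phi\log p,$$
and both sides have order $\sqrt{ns\log p}$. $\square$

So for $p\ge n$ the estimator discards its intercept and rebuilds it from about $\sqrt{ns\log p}$ noise covariates. The risk is also not monotone in the dimension. It grows like $p/n$, with no benefit from sparsity, until it peaks at order $\sqrt{s/n}$ when $p\asymp\sqrt{ns}$. Further irrelevant covariates then reduce it, by a factor of order $\sqrt{\log n}$ at $p=n$. Optimal tuning removes the risk peak of ridge regression in some isotropic models [17], but it does not remove this one.

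We have not rerun the experiments of [1]. For fixed $p$, the expression $\phi$ is of order $p/n$ once $n\ge p^2/s$, so a linear plot against $1/n$ need not indicate the sparse rate. Software that centers the covariates internally also solves a different problem from (1).
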